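\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title[Markov chains constrained on graphs: a short proof]
{A Short Proof of Convergence for Monte Carlo Markov Chains Constrained on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cerqueti and De Santis constructed a nonhomogeneous Markov chain which moves
along the edges of a connected graph with $N$ nodes and whose empirical
distribution converges almost surely to a target with disconnected support.
This paper gives a short, self-contained proof of their theorem. The vector of
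visit counts is almost invariant, and a sum over a level set shows that an
almost invariant vector is close to an invariant one. No mixing estimate is
needed. The argument also allows the exponent $5N$ in their sequence of
switching times to be replaced by any number greater than $5$.
\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo Markov chain (MCMC) procedure recovers a target distribution from
the frequencies with which a chain visits its states. The classical algorithms
(see \cite{hastings,metropolis}) use a single reversible transition matrix.
This is not enough when the chain must follow the edges of a graph in which the
support of the target is disconnected. The chain then has to cross states of
zero mass infinitely often, but with vanishing frequency.

In \cite{CDS}, Cerqueti and De Santis solve this problem by switching, at the
times $k^{5N}$, to better and better positive approximations of the target. (A
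journal version is \cite{CDS2}; our numbering and comparisons refer to
\cite{CDS}.) Their proof bounds the Dobrushin coefficient of a power of each
transition matrix, deduces a mixing estimate, couples the chain along
arithmetic progressions of times with independent variables, and applies large
deviation bounds to those variables.

Two general methods are available for results of this kind. In \cite{gantert},
Gantert obtains laws of large numbers for simulated annealing from conditions on
Dobrushin coefficients. In adaptive MCMC, one solves the Poisson equation of
each kernel, bounds the solution through a mixing estimate, and decomposes the
ergodic sum into a martingale and remainders (see \cite{LV} and, for rarely
changing kernels, \cite{HLRR}). In the present problem mixing deteriorates with
time, and both methods call for a quantitative control of this deterioration.

Our proof never considers a power of a transition matrix, and its ingredients
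are classical. That visit counts are almost invariant, by a martingale argument,
is the idea of Breiman's proof of the strong law for homogeneous chains
\cite{breiman}. We replace his appeal to compactness and to uniqueness of the
invariant distribution by an inequality. This is proved by the level set
argument which shows that no edge of an electrical network carries more than the
total current (see \cite{LP} for networks). By duality the inequality amounts to
a bound for the Poisson equation, but we need not solve that equation.
Balance arguments for simulated annealing go back at least to \cite{CK}, and
\cite{HCK} studies its relative frequencies by elementary pathwise methods. In
\cite{PS}, related constraints on occupation and transition counts are used to
bound mixing times. Our contribution is to show that two short observations of
this type give the whole theorem of \cite{CDS}.

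We now fix the notation. Let $G=(\calS,E)$ be a finite simple graph and
$N=|\calS|$. Two nodes are called \emph{adjacent} if they are equal or joined by
an edge, and $G[A]$ is the subgraph induced by $A\subset\calS$. Distributions
are row vectors, and $\|v\|=\sum_{x\in\calS}|v(x)|$. The following notion and
question are those of \cite{CDS}.

\begin{definition}
A process $X=(X(t):t\in\N)$ with values in $\calS$ is \emph{consistent} with $G$
if, almost surely, any two consecutive states of $X$ are adjacent.
\end{definition}

\begin{itemize}
\item[\textbf{Q:}] \emph{For which distributions $\mu$ on $\calS$ does some
Markov chain $X$, homogeneous or not, remain consistent with $G$ and satisfy}
\begin{equation}\label{goal}
\lim_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\one{X(m)=s}=\mu(s),
\qquad s\in\calS,\qquad a.s.\,?
\end{equation}
\end{itemize}

The proof given below has three advantages:
\begin{itemize}
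\item[a)] its only probabilistic estimate is the orthogonality of martingale
differences, and it relies on none of the works cited above;
\item[b)] it applies to the very chain of \cite{CDS}, under a weaker condition on
the switching times whose exponent does not depend on $N$;
\item[c)] the same two lemmas give the other two theorems of \cite{CDS} in a few
lines.
\end{itemize}

\section{Main results}

The answer to \textbf{Q} depends on the position of $\supp\mu$ in $G$.
\begin{itemize}
\item[$(i)$] If $G[\supp\mu]$ is connected, a homogeneous chain suffices.
\item[$(ii)$] If $G[\supp\mu]$ is disconnected but lies in one component of $G$,
a suitable chain exists and is necessarily nonhomogeneous.
\item[$(iii)$] If $\supp\mu$ meets two components of $G$, no suitable process
exists.
\end{itemize}
The main result is the existence statement in $(ii)$, which is
Theorem~\ref{main}. The other statements form Theorem~\ref{rest}.

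We start with $(ii)$ and recall the construction of \cite{CDS}. After
restricting to a component, we may take $G$ connected. For a strictly positive
distribution $\pi$, define $P=P^{(\pi,G)}$ on the edges $\{x,y\}\in E$ by
\begin{equation}\label{matrix}
P(x,y)=p\,\max\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\},
\qquad\text{where}\quad
\frac1p=2\max_{u\in\calS}\sum_{v:\{u,v\}\in E}\max\Big\{1,\frac{\pi(v)}{\pi(u)}\Big\}.
\end{equation}
The other off-diagonal entries vanish. The diagonal entries make the rows sum to
one, and so they are at least $1/2$.

Let $\eta$ be the uniform distribution on $\calS\setminus\supp\mu$, and set
$$
\mu_k=\frac1k\,\eta+\frac{k-1}{k}\,\mu,\qquad P_k=P^{(\mu_k,G)},\qquad
k>\bar k:=\Big\lceil \max_{s\in\supp\mu}\frac1{\mu(s)}\Big\rceil .
$$
These are the distributions and matrices in \cite[(2), (6)--(8)]{CDS}, written
without labelling the states. Clearly $\mu_k\to\mu$. Since $\mu_k\ge 1/(Nk)$
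everywhere, the constant $p$ of $P_k$ is at least $1/(2N^2k)$. On an edge,
$\mu_k(x)P_k(x,y)=p\max\{\mu_k(x),\mu_k(y)\}$. Together with
$P_k(x,x)\ge1/2$, this gives
\begin{equation}\label{cond}
\mu_k(x)P_k(x,y)=\mu_k(y)P_k(y,x)\ge\frac1{2N^3k^2}
\qquad\text{for all adjacent }x,y.
\end{equation}

The first lemma says that visit counts are almost invariant.

\begin{lemma}\label{counts}
Let $Y(0),\dots,Y(n)$, with $n\ge1$, be a Markov chain on $\calS$ with any
transition matrix $P$ and any initial distribution, and let
$V(x)=\sum_{m=0}^{n-1}\one{Y(m)=x}$. Then
$$
\E\|V-VP\|\le 2N\sqrt n .
$$
\end{lemma}

\begin{proof}
For each $x\in\calS$,
$$
(V-VP)(x)=\one{Y(0)=x}-\one{Y(n)=x}
+\sum_{m=0}^{n-1}\big[\one{Y(m+1)=x}-P(Y(m),x)\big].
$$
The terms in brackets are martingale differences bounded by $1$. They are
orthogonal, so their sum has second moment at most $n$. Hence
$\E|(V-VP)(x)|\le1+\sqrt n\le2\sqrt n$.
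\end{proof}

The second lemma is deterministic. It says that an almost invariant vector is
close to an invariant one.

\begin{lemma}\label{level}
Let $G$ be connected, $\pi$ a strictly positive distribution and $P$ a
stochastic matrix. Assume that $C(x,y):=\pi(x)P(x,y)$ is symmetric and is at
least $\gamma>0$ on every edge. If the entries of a vector $V$ sum to $n$, then
$$
\|V-n\pi\|\le\frac N\gamma\,\|V-VP\| .
$$
\end{lemma}

\begin{proof}
Put $h(x)=V(x)/\pi(x)$. By symmetry,
$$
(V-VP)(x)=\sum_{y\in\calS}C(x,y)\big(h(x)-h(y)\big).
$$
Take an edge $\{u,v\}$ with $h(u)>h(v)$, and sum this identity over
$A=\{x:h(x)\ge h(u)\}$. The terms with $y\in A$ cancel in pairs and the others
are nonnegative, so
$$
\|V-VP\|\ \ge\sum_{x\in A,\ y\notin A}C(x,y)\big(h(x)-h(y)\big)
\ \ge\ \gamma\big(h(u)-h(v)\big).
$$
Any two nodes are joined by a path with fewer than $N$ edges, and therefore
$\max h-\min h\le\frac N\gamma\|V-VP\|$. Finally, $n=\sum_x\pi(x)h(x)$ lies
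between $\min h$ and $\max h$, so that
$\|V-n\pi\|=\sum_x\pi(x)|h(x)-n|\le\max h-\min h$.
\end{proof}

Now let $(t_k:k\ge1)$ be a strictly increasing sequence in $\N$, and put
$T=t_{\bar k+1}$. For $m\ge T$, let $k(m)$ be the index $k$ with
$t_k\le m<t_{k+1}$. We consider a Markov chain $X$ with any initial distribution
whose transition matrix from time $m$ to time $m+1$ is
\begin{equation}\label{chain}
P(m)=P_{k(m)},\qquad m\ge T.
\end{equation}
The first $T$ steps, for which \cite{CDS} prescribes no transition matrix, may be
any moves between adjacent nodes. Theorem~1 of \cite{CDS} is the case
$t_k=k^{5N}$ of the next result, since $N\ge3$ in case $(ii)$.

\begin{theorem}\label{main}
Let $G$ be connected and $G[\supp\mu]$ disconnected. Assume that $t_k\ge ck^a$
for all $k$, where $c>0$ and $a>5$. Then the chain $X$ defined by \eqref{chain}
is consistent with $G$ and satisfies \eqref{goal}.
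\end{theorem}

\begin{proof}
Consistency holds because each $P_k$ vanishes on nonadjacent pairs. Fix
$s\in\calS$ and put
$$
D(t)=\sum_{T\le m<t}\big[\one{X(m)=s}-\mu_{k(m)}(s)\big].
$$
Since $\mu_{k(m)}(s)\to\mu(s)$, it is enough to show that $D(t)/t\to0$ almost
surely.

Let $t>T$ and $K=k(t)$, so that $K\le(t/c)^{1/a}$. The switching times cut
$[T,t)$ into at most $K$ intervals, of lengths $n_1,n_2,\dots$, on each of which
$X$ uses a single matrix $P_k$ with $k\le K$. Apply Lemmas \ref{counts} and
\ref{level} to the visit counts of each interval, with $\gamma=1/(2N^3K^2)$ as
allowed by \eqref{cond}. Adding up and using the Cauchy--Schwarz inequality, we
get
\begin{equation}\label{mean}
\E|D(t)|\le4N^5K^2\sum_i\sqrt{n_i}\le4N^5K^{2}\sqrt{Kt}=O(t^{1-\varepsilon}),
\qquad \varepsilon=\frac{a-5}{2a}>0 .
\end{equation}

Choose an integer $q>1/\varepsilon$. The series $\sum_{j\ge1}|D(j^q)|/j^q$ has
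finite expectation, so its terms tend to zero almost surely. Since $D$ changes by
at most $1$ in each step, for $j^q\le t<(j+1)^q$ we have
$$
\frac{|D(t)|}{t}\le\frac{|D(j^q)|}{j^q}+\frac{(j+1)^q-j^q}{j^q},
$$
and the right-hand side tends to zero almost surely.
\end{proof}

\begin{rem}\label{times}
The sequences with $t_{k+1}-t_k\ge ck^{5N-1}$, considered in
\cite[Remark~1]{CDS}, need no separate argument. They satisfy
$t_k\ge c'k^{5N}$ for some $c'>0$ and all $k\ge2$, and only the indices
$k>\bar k$ enter the proof. We do not claim that the threshold $5$ is optimal.
\end{rem}

\begin{rem}
Inequality \eqref{mean} also gives a speed of convergence. For $t_k=k^7$ we have
$K\le t^{1/7}$ and $|\mu_{k(m)}(s)-\mu(s)|\le1/k(m)\le2m^{-1/7}$. Hence, for
$t>T$,
$$
\E\Big|\frac1t\sum_{m=0}^{t-1}\one{X(m)=s}-\mu(s)\Big|
\le\frac{(\bar k+1)^7}{t}+\frac{4N^5+3}{t^{1/7}} .
$$
\end{rem}

The answer to \textbf{Q} is completed by the following result, which is
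\cite[Theorem~2]{CDS}. On a graph with one node, $P^{(\pi,G)}$ is understood to
be the identity.

\begin{theorem}\label{rest}
Let $G$ be a finite graph and $\mu$ a distribution on its nodes.
\begin{itemize}
\item[a.] If $G[\supp\mu]$ is connected, every chain on $\supp\mu$ with
transition matrix $P^{(\mu,G[\supp\mu])}$ is consistent with $G$ and satisfies
\eqref{goal}.
\item[b.] If $\supp\mu$ meets two components of $G$, no process consistent with
$G$ satisfies \eqref{goal}.
\item[c.] If $G[\supp\mu]$ is disconnected, no homogeneous Markov chain
consistent with $G$ satisfies \eqref{goal}.
\end{itemize}
\end{theorem}

\begin{proof}
For a., consistency follows from \eqref{matrix}. Let
$D(t)=\sum_{m<t}[\one{X(m)=s}-\mu(s)]$. Lemmas \ref{counts} and \ref{level},
applied on $G[\supp\mu]$, give $\E|D(t)|=O(\sqrt t)$. The last paragraph of the
proof of Theorem~\ref{main} then applies with $\varepsilon=1/2$.

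For b., a consistent process stays in the component of $X(0)$, whereas
\eqref{goal} requires a visit to every node of $\supp\mu$.

For c., suppose that a consistent chain with transition matrix $P$ satisfies
\eqref{goal}. Divide the inequality of Lemma~\ref{counts} by $n$ and let
$n\to\infty$. Bounded convergence gives $\mu P=\mu$, which forces $P(x,y)=0$
whenever $\mu(x)>0=\mu(y)$. Thus the chain never leaves $\supp\mu$ after entering
it. By consistency it visits only one component of $G[\supp\mu]$, contradicting
\eqref{goal}.
\end{proof}

\section*{Product graphs and product distributions}

The same argument treats independent chains which switch at different times.

\begin{definition}
The \emph{strong product} $G=G_1\boxtimes\dots\boxtimes G_r$ of the graphs
$G_i=(\calS_i,E_i)$ has node set $\calS=\calS_1\times\dots\times\calS_r$. Two
nodes $x,y$ are adjacent in $G$ exactly when $x_i,y_i$ are adjacent in $G_i$ for
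every $i$.
\end{definition}

Let each $G_i$ be connected with at least two nodes, so that $G$ is connected and
$N=|\calS|\ge2^r$. Let $\mu^{(i)}$ be a distribution on $\calS_i$. We build
independent chains $X_1,\dots,X_r$ as in \eqref{chain}, the $i$-th one from
$G_i$, $\mu^{(i)}$ and switching times $(t^{(i)}_k:k\ge1)$. If $\mu^{(i)}$ has
full support, we take $\eta=\mu^{(i)}$, and \eqref{cond} still holds.

\begin{theorem}\label{product}
Assume that $t_k^{(i)}\ge ck^a$ for all $i$ and all $k\ge2$, where $c>0$ and
$a>4r+1$. Then $X=(X_1,\dots,X_r)$ is consistent with $G$ and satisfies
\eqref{goal} with $\mu=\mu^{(1)}\otimes\dots\otimes\mu^{(r)}$.
\end{theorem}

\begin{proof}
Consistency holds coordinate by coordinate. Choose $T$ so that the index $k_i(m)$
used by $X_i$ at time $m$ is defined for all $i$ and all $m\ge T$. Put
$\pi_m=\bigotimes_i\mu^{(i)}_{k_i(m)}$, which tends to $\mu$, and
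$D(t)=\sum_{T\le m<t}[\one{X(m)=s}-\pi_m(s)]$.

For $t>T$ let $K=\max_ik_i(t)\le(t/c)^{1/a}$. The switching times cut $[T,t)$
into at most $rK$ intervals, on each of which $X$ is homogeneous and $\pi_m$ is
constant. On such an interval, the function $C$ of Lemma~\ref{level} is the
product of the corresponding functions of the factors. By \eqref{cond}, it is
symmetric and is at least $(2N^3K^2)^{-r}$ on the edges of $G$. As in
\eqref{mean},
$$
\E|D(t)|\le2N^2(2N^3K^2)^r\sqrt{rKt}=O(t^{1-\varepsilon}),
\qquad\varepsilon=\frac{a-4r-1}{2a}>0 .
$$
The last paragraph of the proof of Theorem~\ref{main} gives $D(t)/t\to0$ almost
surely.
\end{proof}

Since $5N\ge5\cdot2^r>4r+1$, Remark~\ref{times} shows that this covers the
switching times of \cite[Theorem~3]{CDS}.

\section{Conclusions}

The convergence theorem of Cerqueti and De Santis follows from two facts. Over
$n$ steps, visit counts are invariant up to a mean error of order $\sqrt n$. For
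the matrix $P_k$, the distance of the counts from equilibrium exceeds this error
by a factor of order at most $k^2$. The Dobrushin coefficient, the mixing
estimate, the coupling and the large deviation bounds can all be dispensed with.

The same facts give the classification of targets and the result on strong
products, and they show that a single sequence of switching times, such as
$t_k=k^6$, works in Theorem~\ref{main} for every graph. Finding the smallest
admissible exponent and the best speed of convergence is beyond the scope of this
paper.

\end{document}
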